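# Autocratic strategies with arbitrarily small capital secure the competitive consumer surplus in Cournot oligopoly game

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms in a repeated Cournot oligopoly can collude tacitly, and they can ruin a poorer competitor by flooding the market. Zero-determinant strategies, by which one firm controls payoffs unilaterally, were recently found in this game, but they disregard bankruptcy. We ask what a firm can enforce if its capital must never become negative. We assume a common constant unit cost, divisible production, and capacities large enough to saturate the market.

First, for Lipschitz inverse demand, we prove that a firm with arbitrarily small capital can keep the cumulative loss of consumers, relative to perfect competition, below a constant forever, whatever the other firms do. It only has to reinvest its profit, which is a memory-one zero-determinant strategy. Consequently, total production converges to the competitive level if the cumulative losses of the opponents are bounded. Moreover, one consumer-oriented firm makes the deadweight loss vanish in every Nash equilibrium as firms become patient.

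Second, for concave inverse demand, we determine exactly the smallest cumulative loss that can be guaranteed with probability one, and show that reinvestment attains it.

Third, for continuous games with divisible production in which the opponents can make all production unprofitable, we give a necessary and sufficient condition for a closed convex set of long-run outcomes to be enforceable without bankruptcy. The condition does not depend on the amount of capital.

## Author summary

Autocratic strategies allow one player of a repeated game to restrict the outcome without any assumption on the other players. In oligopoly, they have been studied as a tool for collusion. We show that they can also destroy collusion. If production is divisible and has a constant unit cost, and the price responds to supply at a bounded rate, a firm which expands after profits and contracts after losses gives consumers, in the long run, at least the surplus of perfect competition. It needs room to grow, but no subsidy and almost no initial money, and no coalition of opponents can bankrupt it. We also determine which closed convex constraints on long-run outcomes such a firm can impose.

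## 1 Introduction

In the Cournot oligopoly game, a few firms choose how much of a good to produce, and the price falls as total production rises. The price in the one-shot equilibrium exceeds the marginal cost. Repetition aggravates this market failure, since patient firms can sustain the monopoly price by threats of retaliation [1].

Press and Dyson [2] discovered that one player of the repeated prisoner's dilemma can impose a linear relation on the long-run payoffs. McAvoy and Hauert [3] extended these zero-determinant (ZD) strategies to arbitrary action sets under the name of autocratic strategies. For finite action sets their existence is well understood, and two actions [4], two mixed actions [5] or two feedback modes [6] suffice in the respective settings. Ueda, Yagi and Ichinose [7] determined which relations between the payoff of a firm and the average payoff of its opponents are enforced by two-point autocratic strategies in the linear Cournot game. They found numerically that one such strategy leads a learning duopolist to collude. They also observed that the payoffs are often negative, which limits the use of these strategies.

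This observation points to a constraint which the theory has left out. Each two-point strategy in [7] has flooding the market as one of its actions, and a real firm cannot finance unbounded losses. Conversely, rich opponents can flood the market in order to ruin the firm. This is known as long-purse predation [8, 9], and bankruptcy substantially changes the equilibria of repeated oligopoly [10, 11]. The classical remedies for oligopoly do not address this difficulty. A public firm can impose the competitive price by making up any shortfall of production [12], but it must be able to finance that production. Contestable markets [13] rely on costless entry and exit which are faster than the reaction of incumbents.

In this paper, we study unilateral control by a firm which has initial capital $w>0$ and cannot borrow. Production is divisible, and in the Cournot game the unit cost is constant and capacities can saturate the market. We obtain three results.

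First, for Lipschitz inverse demand, a memory-one ZD strategy bounds the cumulative loss of consumers by a constant of order $\log(1/w)$ against arbitrary opponents (Theorem 1). This reverses the folk theorem. If one firm acts for consumers, the deadweight loss and the profits of the other firms are $O(1-\delta)$ in every Nash equilibrium, where $\delta$ is the discount factor (Theorem 2).

Second, for concave inverse demand, the best almost sure guarantee is exactly $K\log(K/w)$ for $w\le K$, where $K$ is determined by an explicit equation. Neither memory nor randomization improves on the ZD strategy (Theorem 3). Strategies with finitely many actions give no finite guarantee at all (Proposition 2).

Third, we characterize the closed convex constraints which can be enforced without bankruptcy, in continuous games where the opponents can make all production unprofitable (Theorem 4).

Several ingredients are known. Growth by retained earnings is a standard dynamics in evolutionary economics [14, 15], and imitation is known to lead to the Walras equilibrium [16]. In those models all firms follow prescribed rules, whereas here only one does. Tracking the logarithm of capital comes from Kelly [17], game-theoretic probability [18] and online learning [19].

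The closest guarantees against arbitrary opponents are the survival strategies of evolutionary finance [20, 21]. They keep the wealth share of an investor away from zero when exogenous payoffs are divided in proportion to investments, which corresponds to unit-elastic demand, and when all investors are limited by their wealth. Our guarantee concerns consumers and allows opponents with unlimited funds.

Theorem 4 builds on Blackwell's approachability [22] and on the idea of risking only what has already been won [23]. Approachability under constraints on the path was studied for finite games in [24]. Our condition depends on arbitrarily small actions, which finite games do not have.

Section 2 defines the game, and Section 3 recalls the tools. Section 4 states the results, and Section 5 evaluates them in an example. Section 6 discusses their scope. All proofs are collected in Section 7.

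## 2 Model

There are $N\ge2$ players (firms), and each chooses a production in $[0,x_{\max}]$. When the total production is $Q$, a firm producing $x$ obtains the payoff $(P(Q)-c)x$. We write $s_k$ for the payoff of player $k$.

The inverse demand $P$ is continuous and satisfies $P(0)=a>c>0$. It decreases strictly until it reaches zero at some $Q^0\le x_{\max}$, and it is zero afterwards. Thus any firm can *flood* the market, that is, make the price zero by producing $x_{\max}$. The game in [7] is the case $P(Q)=\max\{a-bQ,0\}$.

Let $D:[0,a]\to[0,Q^0]$ be the inverse of $P$. The total production in the Walras equilibrium is $Q^{\mathrm W}:=D(c)$. We fix a monopoly production $Q^{\mathrm M}$, which maximizes $(P(Q)-c)Q$. Relative to perfect competition, the loss of consumer surplus at price $p$ and the deadweight loss at total production $Q$ are
$$
\ell(p):=\int_c^pD(u)\,du,\qquad \Delta(Q):=\int_Q^{Q^{\mathrm W}}(P(u)-c)\,du .
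$$
The loss $\ell(p)$ is negative for $p<c$, whereas $\Delta(Q)>0$ for all $Q\ne Q^{\mathrm W}$. Integration by parts gives
$$
\ell(P(Q))=\sum_{k=1}^Ns_k+\Delta(Q). \tag{1}
$$

The game is repeated infinitely, and past actions are observed. We focus on player 1. In round $t$, its production is $x_t$, the total production is $Q_t$, and the price is $p_t$. Its capital evolves as
$$
w_1=w>0,\qquad w_{t+1}=w_t+(p_t-c)x_t .
$$
Strategies may be randomized and may have unlimited memory. The opponents may coordinate, and they have no financial constraint unless we say so.

**Definition 1.** A strategy of player 1 is *solvent* if, against all strategies of the opponents, $w_t\ge0$ holds for all $t$ with probability one.

For a discount factor $0\le\delta<1$, we write $\langle f\rangle_\delta:=(1-\delta)\,\mathbb E\sum_{t\ge1}\delta^{t-1}f_t$. We also write $\log^+u:=\max\{\log u,0\}$.

## 3 Preliminaries

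A memory-one strategy of player 1 is *autocratic* [3] if there are a bounded function $\psi$ and coefficients $\alpha_0,\dots,\alpha_N$ such that
$$
\mathbb E[\psi(x_{t+1})\mid\text{actions in round }t]-\psi(x_t)=\alpha_0+\sum_{k=1}^N\alpha_ks_k, \tag{2}
$$
where the payoffs are those of round $t$. The time average of the right-hand side then tends to zero against all opponents. As in [7], the strategy may use only a subset of the actions.

Strategies for which the right-hand side is $s_1-r$ pin the player's own payoff to $r$. In the linear game, two-point strategies of this type exist exactly for $-cx_{\max}\le r\le0$, and $r=0$ is realized by never producing [7]. We use another realization of $r=0$.

**Definition 2.** For $0<\lambda<1/c$, the *reinvestment strategy* with rate $\lambda$ is
$$
x_1=\min\{\lambda w,Q^{\mathrm W}\},\qquad x_{t+1}=x_t+\lambda(p_t-c)x_t. \tag{3}
$$

It satisfies Eq. (2) with $\psi(x)=x/\lambda$ and right-hand side $s_1$. When $\lambda w\le Q^{\mathrm W}$, it is simply $x_t=\lambda w_t$. For the rates used below, we prove that $x_t$ stays in $(0,Q^{\mathrm W}]$.

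We also need Blackwell's theorem. When an argument of a function is a probability distribution, we mean the expected value.

**Proposition 1 ([22]).** Let $X$ and $Y$ be compact metric spaces, let $g:X\times Y\to\mathbb R^n$ be continuous with $\|g\|\le M$, and let $Z\subset\mathbb R^n$ be closed and convex. Suppose that for every distribution $\nu$ on $Y$ there is a distribution $\mu$ on $X$ with $g(\mu,\nu)\in Z$. Then distributions $\mu_t$ depending only on $y_1,\dots,y_{t-1}$ can be chosen so that, for every sequence $(y_t)$ and every $T$,
$$
\operatorname{dist}\Big(\frac1T\sum_{t=1}^Tg(\mu_t,y_t),\,Z\Big)\le\frac{2M}{\sqrt T}.
$$

The original statement is for finite action sets. Section 7.5 recalls the argument in the present form.

## 4 Theoretical results

### 4.1 Strategy securing the competitive consumer surplus

**Theorem 1.** Suppose that $P$ is $L$-Lipschitz and $0<\lambda\le1/(c+LQ^{\mathrm W})$. For every $w>0$, the reinvestment strategy is solvent and satisfies $0<x_t\le Q^{\mathrm W}$. For every sequence of actions of the opponents and every $T$,
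$$
\sum_{t=1}^T\ell(p_t)\le C:=\frac{Q^{\mathrm W}}{\lambda}\log^+\frac{Q^{\mathrm W}}{\lambda w}. \tag{4}
$$

The proof is in Section 7.1. In the linear game we can take $\lambda=1/a$.

The constant $C$ depends neither on $T$ nor on $N$, and the bound holds even if the opponents see $x_t$ before they move. The reason is the inequality
$$
\ell(p_t)\le\frac{Q^{\mathrm W}}\lambda\log\frac{x_{t+1}}{x_t}. \tag{5}
$$
Whenever consumers lose, the firm grows by a corresponding factor, and it cannot grow beyond $Q^{\mathrm W}$. The opponents can shrink it again, but only by returning at least as much to consumers. The strategy is therefore autocratic in two ways: the function $x$ controls its own payoff, and the function $\log x$ controls the consumer surplus.

Demand enters only through the upper bound on $\lambda$. Even this knowledge is unnecessary if a larger constant is accepted. Split the capital into accounts $2^{-j}w$ for $j\ge1$, let account $j$ produce $2^{-j}/c$ times its balance, and truncate the sum at $x_{\max}$. Truncation occurs only at price zero, so it only reduces losses. The production of an account increases only when it is below $Q^{\mathrm W}$, and hence stays bounded. Eq. (5) for one sufficiently large $j$ then bounds the cumulative loss.

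### 4.2 Failure of the folk theorem

**Theorem 2.** Let $P$, $\lambda$ and $C$ be as in Theorem 1.

(i) Suppose that player 1 uses the reinvestment strategy, and that the total cumulative payoff of the opponents never falls below $-W$. Then $\sum_{t=1}^\infty\Delta(Q_t)\le C+w+W$, and $Q_t\to Q^{\mathrm W}$.

(ii) If player 1 uses the reinvestment strategy, then against all opponents
$$
\langle\Delta\rangle_\delta+\sum_{k\ne1}\langle s_k\rangle_\delta\le(1-\delta)(C+w). \tag{6}
$$
If each opponent plays a best response, all terms on the left are non-negative.

(iii) Suppose instead that player 1 minimizes $\langle\ell\rangle_\delta$ subject to $cx_t\le w_t$, and that each opponent $k$ maximizes $\langle s_k\rangle_\delta$. Then Eq. (6) holds in every Nash equilibrium, with all terms on the left non-negative.

The proof is in Section 7.2. Part (i) gives the conclusion of the Cournot limit theorem with a fixed number of firms. It requires no rationality of the opponents, only finite funds.

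Part (iii) requires no commitment. It also covers equilibria with public randomization, whose existence follows from [25]. Patience normally makes collusion possible, but in the presence of one small consumer-oriented firm it forces the market toward perfect competition.

A profit-maximizing firm can use the same strategy as a threat.

**Corollary 1.** Suppose that $P$ is Lipschitz. For every $w>0$ and $0<\alpha<1$, there are a solvent strategy and a path of total productions of the opponents with the following properties. If the opponents follow the path, then from some round on player 1 obtains the fraction $\alpha$ of the monopoly profit, and they obtain the rest. If they ever leave the path, their total cumulative payoff is bounded above.

The proof is in Section 7.2. A single opponent or a cartel maximizing its time-averaged payoff thus concedes almost the whole monopoly profit to a committed firm with almost no capital.

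### 4.3 Optimality of reinvestment

Let $\Lambda(w)$ be the infimum of the numbers $C\ge0$ for which some solvent strategy guarantees, against all opponents and with probability one, that $\sum_{t=1}^T\ell(p_t)\le C$ for all $T$.

The gain of consumers from one flood is $G:=\int_0^cD(u)\,du>cQ^{\mathrm W}$. Let $K>cQ^{\mathrm W}$ be the solution of
$$
-K\log\Big(1-\frac{cQ^{\mathrm W}}K\Big)=G. \tag{7}
$$
It exists and is unique, because the left-hand side decreases strictly from $\infty$ to $cQ^{\mathrm W}$.

**Theorem 3.** For every inverse demand in Section 2, $\Lambda(w)\ge K\log^+(K/w)$. If $P$ is concave on $[0,Q^0]$, then
$$
\Lambda(w)=K\log^+\frac Kw\qquad(w>0), \tag{8}
$$
and this value is attained by the reinvestment strategy with rate $\lambda^*=Q^{\mathrm W}/K$. In that case, for $w<K$, every strategy attaining it starts with $x_1=\lambda^*w$ almost surely.

The proof is in Section 7.4. Two attacks determine the rate. If the firm produces less than $\lambda^*w$, the opponents hold the price slightly above cost, and the firm grows too slowly. If it produces more, they flood the market, and it loses too much capital. Eq. (7) is the balance between these attacks.

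Arbitrarily small actions are essential.

**Proposition 2.** Suppose that a solvent strategy uses only productions in $\{0\}\cup[x_{\min},x_{\max}]$, where $x_{\min}>0$. Then the opponents have a fixed sequence of actions against which, with positive probability, player 1 eventually stops producing and the total production is $Q^{\mathrm M}$ forever.

The proof is in Section 7.3. Thus two-point strategies are no longer universal once solvency is required, and no finite number of actions is enough.

### 4.4 Existence condition for solvent control

We now consider a more general game. Player 1 chooses $x\in X=[0,x_{\max}]^d$, and the opponents jointly choose $y$ in a compact metric space $Y$. The payoff of player 1, which is added to its capital, is
$$
s(x,y)=x\cdot m(x,y),
$$
where the vector of unit margins $m=(m^1,\dots,m^d)$ is continuous. We assume that there are $y^\circ\in Y$ and $c_0>0$ such that
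$$
m^i(x,y^\circ)\le-c_0\qquad\text{for all }x\text{ and }i. \tag{9}
$$

Let $B:X\times Y\to\mathbb R^r$ be continuous, and let $S\subset\mathbb R^r$ be non-empty, closed and convex. We call $S$ *enforceable with capital $w$* if some solvent strategy guarantees
$$
\operatorname{dist}\Big(\frac1T\sum_{t=1}^TB(x_t,y_t),\,S\Big)\to0
$$
with probability one against all opponents.

**Theorem 4.** In this class of games, the following statements are equivalent.

(i) $S$ is enforceable with some capital $w>0$.

(ii) $S$ is enforceable with every capital $w>0$.

(iii) Every distribution $\nu$ on $Y$ satisfies both of the following conditions.

- (A) There is a distribution $\mu$ on $X$ with $B(\mu,\nu)\in S$ and $s(\mu,\nu)\ge0$.
- (B) If $m^i(0,\nu)\le0$ for all $i$, then $B(0,\nu)\in S$.

The proof is in Section 7.6. Condition (A) is Blackwell's condition for reaching $S$ without losses on average. Condition (B) is the exact additional cost of never going bankrupt: whenever small-scale entry is unprofitable, the target must be met without the firm.

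**Corollary 2.** In the game of Section 2, the only non-trivial linear relation between time-averaged payoffs which is enforceable with finite capital is that the payoff of player 1 is zero.

In particular, no finite capital makes the fair autocratic strategy of [7] solvent.

Next, consider $d$ goods with unit costs $c=(c^1,\dots,c^d)$, all positive, where every firm chooses a vector in $X$. The price vector $P(Q)$ is continuous and non-negative, but it need not be monotone. We assume saturation: $P^i(Q)=0$ if $Q^i\ge x_{\max}$, and $P(Q)=P(\hat Q)$, where $\hat Q^i:=\min\{Q^i,x_{\max}\}$.

**Corollary 3.** In this market, the following statements hold for every $w>0$.

(i) A solvent firm can enforce that the time-averaged price of every good is asymptotically at most its unit cost. This remains true if $P$ depends continuously on a demand state in a compact metric space, which changes arbitrarily and is observed after each round.

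(ii) Without demand states, a solvent firm can enforce that the time-averaged total payoff of the opponents is asymptotically non-positive if and only if some $q\in\mathbb R_+^d$ satisfies
$$
(Q-q)\cdot(P(Q)-c)\le0\qquad\text{for all }Q\in X. \tag{10}
$$

Both corollaries are proved in Section 7.7. Condition (10) is Minty's variational inequality. It holds for monotone demand, with $q$ a Walras production. It fails for a single network good with $P(0)<c<\max P$, since $Q=0$ then forces $q=0$.

## 5 Numerical results

We evaluate the formulas for the parameters of [7], namely $a=2$ and $b=c=1$. Then $Q^{\mathrm W}=1$ and $G=3/2$, and Eq. (7) gives $K\approx1.716$ and $\lambda^*\approx0.583$. One round of monopoly costs consumers $\ell(3/2)=3/8$.

| Capital $w$ | Bound (4) with $\lambda=1/2$ | Optimal value $\Lambda(w)$ | $\Lambda(w)$ in rounds of monopoly |
|---|---|---|---|
| $1$ | $1.39$ | $0.93$ | $2.5$ |
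| $10^{-2}$ | $10.60$ | $8.83$ | $23.5$ |
| $10^{-6}$ | $29.02$ | $24.63$ | $65.7$ |

In the last row, the firm can initially finance one millionth of the competitive production. It still keeps the cumulative loss of consumers, at every horizon, below that of 66 rounds of monopoly.

## 6 Discussion

We have shown that, with divisible production at a constant unit cost, a lack of capital does not prevent unilateral control of an oligopoly. The amount of capital does not affect which closed convex sets of long-run outcomes are enforceable. For Lipschitz demand, it enters the cumulative loss of consumers only logarithmically.

Theorem 1 does not need the costless exit assumed for contestable markets, because $\lambda$ may be as small as we like. Suppose that production requires capacity, which costs $\kappa$ per unit, cannot be resold, and depreciates by a fraction $\beta>0$ per round. Let $c$ include the depreciation cost $\beta\kappa$, and let $w_t$ include the book value $\kappa x_t$. Under Eq. (3), the investment
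$$
x_{t+1}-(1-\beta)x_t=(\beta+\lambda(p_t-c))x_t
$$
is non-negative if $\lambda c\le\beta$. The cash $w_t-\kappa x_t$ is non-negative if $\lambda\kappa\le1$. Hence Eq. (4) holds for sufficiently small $\lambda$ even when all investment is sunk.

Other assumptions do matter. The firm must be able to grow to the size of the market, and a minimum scale destroys the almost sure guarantee by Proposition 2. If its unit cost is higher than that of the opponents, Theorem 1 secures only the surplus at its own cost.

Three questions remain outside this paper. We have not determined $\Lambda(w)$ for non-concave demand, nor studied strategies which accept a small probability of bankruptcy. In addition, Theorem 4 concerns solvent strategies with arbitrary memory. It does not address the question in [7] of when Eq. (2) has a solution for infinite action sets without a capital constraint.

## 7 Methods

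### 7.1 Proof of Theorem 1

For $0<\lambda<1/c$ and $p\in[0,a]$, define
$$
H(p):=\frac{Q^{\mathrm W}}\lambda\log(1+\lambda(p-c))-\ell(p).
$$
Then
$$
H'(p)=\frac{Q^{\mathrm W}}{1+\lambda(p-c)}-D(p),\qquad H(c)=H'(c)=0 .
$$

**Lemma 1.** If $H\ge0$ on $[0,a]$ and $H'\ge0$ on $[c,a]$, then the reinvestment strategy satisfies $0<x_t\le Q^{\mathrm W}$, $cx_t\le w_t$ and Eq. (4).

*Proof.* Assume $0<x_t\le Q^{\mathrm W}$. If $p_t\le c$, then $0<(1-\lambda c)x_t\le x_{t+1}\le x_t$. If $p_t>c$, then $x_t\le Q_t=D(p_t)$, and $H'(p_t)\ge0$ gives
$$
0<x_{t+1}\le D(p_t)(1+\lambda(p_t-c))\le Q^{\mathrm W}.
$$
The quantity $w_t-x_t/\lambda$ is constant and non-negative, so $w_t\ge x_t/\lambda\ge cx_t$. Finally, $H(p_t)\ge0$ is Eq. (5). Summing it over $t$ and using $x_{T+1}\le Q^{\mathrm W}$ gives Eq. (4). ∎

Now let $\lambda\le1/(c+LQ^{\mathrm W})$. For $p\ne c$, the Lipschitz condition gives $(Q^{\mathrm W}-D(p))/(p-c)\ge1/L$. Therefore
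$$
\frac{H'(p)}{p-c}=\frac{Q^{\mathrm W}-D(p)}{p-c}-\frac{\lambda Q^{\mathrm W}}{1+\lambda(p-c)}\ge\frac1L-\frac{\lambda Q^{\mathrm W}}{1-\lambda c}\ge0 .
$$
Thus $H$ is non-increasing on $[0,c]$ and non-decreasing on $[c,a]$, and Lemma 1 applies. ∎

### 7.2 Proofs of Theorem 2 and Corollary 1

*Theorem 2.* The cumulative payoff of player 1 up to round $T$ is $w_{T+1}-w\ge-w$. Under the reinvestment strategy, Eqs. (1) and (4) therefore give
$$
\sum_{t=1}^T\Big(\Delta(Q_t)+\sum_{k\ne1}s_k^{(t)}\Big)\le C+w, \tag{11}
$$
where $s_k^{(t)}$ is the payoff in round $t$. This proves the bound in (i). In particular $\Delta(Q_t)\to0$. Since $Q_t$ is bounded, and $\Delta$ is continuous and vanishes only at $Q^{\mathrm W}$, we get $Q_t\to Q^{\mathrm W}$.

For a bounded sequence $(f_t)$,
$$
\sum_{t\ge1}\delta^{t-1}f_t=(1-\delta)\sum_{T\ge1}\delta^{T-1}\sum_{t=1}^Tf_t .
$$
A uniform bound on partial sums thus also bounds the discounted sum, so Eq. (11) implies Eq. (6). An opponent can obtain zero by never producing, so a best response has $\langle s_k\rangle_\delta\ge0$. This proves (ii).

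In (iii), the reinvestment strategy is a feasible deviation by Lemma 1. Hence $\langle\ell\rangle_\delta\le(1-\delta)C$ in equilibrium. The constraint $cx_t\le w_t$ keeps the capital non-negative, so $\langle s_1\rangle_\delta\ge-(1-\delta)w$. Eq. (1) now gives Eq. (6), and non-negativity follows as in (ii). ∎

*Corollary 1.* As long as the opponents have followed the path, let
$$
x_t=\min\{\alpha Q^{\mathrm M},\,(w_t-w/2)/c\}.
$$
The path prescribes the total production $0$ while $x_t<\alpha Q^{\mathrm M}$, and $(1-\alpha)Q^{\mathrm M}$ afterwards. In the first phase, $w_t-w/2$ is multiplied in each round by $p_t/c\ge P(Q^{\mathrm M})/c>1$, so this phase is finite. In the second phase the capital increases, so $x_t$ stays at $\alpha Q^{\mathrm M}$.

After the first deviation, the capital is still at least $w/2$. Player 1 then switches to the strategy of Theorem 1 with initial capital $w/2$, and Eq. (11) bounds the subsequent cumulative payoff of the opponents. ∎

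### 7.3 Removal of randomization and proof of Proposition 2

A randomized strategy can be realized as a deterministic function of the history and a sequence $\omega$ of independent uniform random variables. Let $\mathcal Y$ be a countable set of joint actions of the opponents. There are countably many finite sequences $h$ in $\mathcal Y$. A finite-time property which holds almost surely against each fixed sequence therefore holds, for almost every $\omega$, against all of them simultaneously.

For such an $\omega$, let $w(h)$ and $x(h)$ be the capital and the next action of player 1 after $h$. If the strategy is solvent, then $w(h)\ge0$ for all $h$.

For Proposition 2, let player 2 choose from $\mathcal Y=\{Q^{\mathrm M},x_{\max}\}$, and let the other opponents produce nothing. Fix $\omega$ as above, put $w_*:=\inf_hw(h)$, and choose $h$ with $w(h)<w_*+cx_{\min}$. Then $x(h)=0$, because otherwise a flood would bring the capital below $w_*$. The capital is therefore unchanged, and by induction player 1 produces nothing after every extension of $h$.

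Since there are countably many $h$, one of them has this last property with positive probability. Player 2 plays that sequence, followed by $Q^{\mathrm M}$ forever. ∎

### 7.4 Proof of Theorem 3

*Upper bound.* Let $P$ be concave on $[0,Q^0]$, and let $\lambda=\lambda^*<1/c$. Then $D$ is concave, so $H'$ is convex. Eq. (7) says that $H(0)=0$. Since $H(c)=0$, Rolle's theorem gives $p_0\in(0,c)$ with $H'(p_0)=0$.

The convex function $H'$ vanishes at $p_0$ and at $c$. It is therefore non-negative on $[0,p_0]$, non-positive on $[p_0,c]$, and non-negative on $[c,a]$. Hence $H\ge0$, and Lemma 1 gives the guarantee $K\log^+(K/w)$.

*Lower bound.* We no longer assume concavity. Suppose that a solvent strategy guarantees a finite bound $C$. Let player 2 choose from a countable dense set $\mathcal Y\subset[0,x_{\max}]$ containing $0$ and $x_{\max}$, and let the other opponents produce nothing. Fix $\omega$ as in Section 7.3, so that solvency and the bound hold for all finite sequences.

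Let $F(h)\ge0$ be the supremum of the additional cumulative loss of consumers over all finite continuations of $h$, including the empty one. Then $F(\emptyset)\le C$, and every $F(h)$ is finite.

A flood is always possible, so $cx(h)\le w(h)$. If $w(h)=0$, player 1 could never produce again, and $F(h)$ would be infinite. Thus $w(h)>0$ for all $h$, and consequently $cx(h)<w(h)$. In one round, the capital grows at most by the factor $a/c$. Put $J:=\log(a/c)$.

For $k>cq>0$, define $\varphi(k,q):=-k\log(1-cq/k)$, which is strictly decreasing in $k$. Fix $K'\in(cQ^{\mathrm W},K)$. Since $\varphi(K',Q^{\mathrm W})>G$, we can choose $0<q<Q'<Q''<Q^{\mathrm W}$ with $\varphi(K',q)>G$. Put
$$
\gamma:=\min\{\varphi(K',q)-G,\ (P(Q'')-c)(Q'-q)\}>0 .
$$

**Step 1.** Let $0\le k\le K'$ and $w(h)\le\max\{cq,k\}$. We claim that some $y\in\mathcal Y$ yields a price $p$ with
$$
\ell(p)\ge k\log\frac{w(hy)}{w(h)}+\gamma. \tag{12}
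$$
Write $x=x(h)$ and $v=w(h)$.

Suppose first that $kx/v\le q$. Then $x\le q$: this follows from $cx<v$ if $v\le cq$, and from $x\le qv/k$ if $v\le k$. Choose $y$ with $x+y\in[Q',Q'']$. Then $p\ge P(Q'')>c$ and
$$
\ell(p)\ge(p-c)Q',\qquad k\log\Big(1+\frac{(p-c)x}v\Big)\le(p-c)q,
$$
which gives Eq. (12).

Suppose next that $kx/v>q$. Then $cq/k<cx/v<1$, and a flood gives
$$
\ell(0)-k\log\Big(1-\frac{cx}v\Big)\ge-G+\varphi(k,q)\ge-G+\varphi(K',q)\ge\gamma .
$$

**Step 2.** We show that
$$
F(h)\ge k\log\frac{cq}{w(h)}\qquad\text{for all }h \tag{13}
$$
holds for $k=K'$. It holds for $k=0$. Assume that it holds for some $k\in[0,K']$, and take $h$ with $w(h)<cq$. Let
$$
n:=\Big\lceil\frac1J\log\frac{cq}{w(h)}\Big\rceil .
$$
The capital is below $cq$ at the start of each of the next $n$ rounds. We can therefore apply Step 1 $n$ times, and we reach some $h'$ with
$$
F(h)\ge n\gamma+k\log\frac{w(h')}{w(h)}+F(h')\ge\Big(k+\frac\gamma J\Big)\log\frac{cq}{w(h)} .
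$$
For $w(h)\ge cq$, the same bound follows from $F\ge0$. Thus Eq. (13) holds with $k+\gamma/J$ in place of $k$. After finitely many iterations it holds for some $k\ge K'$. Since $F\ge0$, it also holds for $K'$.

**Step 3.** Take $h$ with $w(h)\le K'$, and apply Step 1 with $k=K'$ as long as the capital is at most $K'$. If this never stops, Eqs. (12) and (13) give
$$
F(h)\ge n\gamma+K'\log\frac{cq}{w(h)}\qquad\text{for all }n,
$$
which is impossible. Hence the capital eventually exceeds $K'$, and summing Eq. (12) gives $F(h)\ge K'\log(K'/w(h))$. Letting $K'\to K$, we conclude that
$$
F(h)\ge K\log^+\frac K{w(h)}\qquad\text{for all }h. \tag{14}
$$
For the empty sequence, this is $C\ge K\log^+(K/w)$.

*The first action.* Let $w<K$ and $C=K\log(K/w)$, and write $x=x(\emptyset)$. By Eq. (14), every $y\in\mathcal Y$ must satisfy $\ell(p)\le K\log(w(y)/w)$.

If $x>\lambda^*w$, a flood violates this inequality by Eq. (7). If $x<\lambda^*w$, choose $y$ with $Kx/w<x+y<Q^{\mathrm W}$. Then
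$$
\ell(p)\ge(p-c)(x+y)>K(p-c)x/w\ge K\log(w(y)/w),
$$
which is again a violation. Thus $x=\lambda^*w$ for almost every $\omega$. ∎

### 7.5 Proof of Proposition 1

Intersect $Z$ with the closed ball of radius $M$, which preserves the hypothesis. Choose $\mu_1$ arbitrarily. Let $u_T$ be the average after $T$ rounds, let $\pi_T$ be its projection on $Z$, and put $d_T=\|u_T-\pi_T\|$.

For every $\nu$, some $\mu$ satisfies $(u_T-\pi_T)\cdot(g(\mu,\nu)-\pi_T)\le0$. By the minimax theorem, a single $\mu_{T+1}$ satisfies this inequality for all $\nu$. It can be selected measurably, since the condition is closed. Then
$$
(T+1)^2d_{T+1}^2\le\|T(u_T-\pi_T)+g(\mu_{T+1},y_{T+1})-\pi_T\|^2\le T^2d_T^2+4M^2 .
$$
Together with $d_1\le2M$, this proves the claim. ∎

### 7.6 Proof of Theorem 4

Clearly (ii) implies (i). Put $g:=(B,s)$.

*(i) implies (A).* Let the opponents draw $y_t$ independently from $\nu$. By the strong law for bounded martingale differences, almost surely
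$$
\frac1T\sum_{t=1}^T\big(g(x_t,y_t)-g(x_t,\nu)\big)\to0. \tag{15}
$$
Take a path on which Eq. (15), solvency and convergence to $S$ all hold. Any weak limit point $\mu$ of the empirical distributions of $x_t$ satisfies (A).

*(i) implies (B).* Suppose that (B) fails for $\nu$. Mix $\nu$ with a small mass at $y^\circ$, and approximate the result by a finitely supported distribution. We may then assume that $\nu$ has a finite support $\mathcal Y$ containing $y^\circ$, that $m^i(0,\nu)<0$ for all $i$, and that $\eta:=\operatorname{dist}(B(0,\nu),S)>0$. Choose $\rho>0$ such that $\|x\|_1\le\rho$ implies
$$
s(x,\nu)\le0,\qquad\|B(x,\nu)-B(0,\nu)\|\le\eta/2. \tag{16}
$$

Let the opponents draw independently from $\nu$. By Section 7.3 and Fubini's theorem, we can fix $\omega$ so that $w(h)\ge0$ for all finite sequences $h$ in $\mathcal Y$, and the average of $B$ converges to $S$ for almost every infinite sequence.

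Put $v(h):=w(h)-\inf_{h'}w(h')$. Since $v(hy^\circ)\ge0$, Eq. (9) gives $c_0\|x(h)\|_1\le v(h)$. Choose $h_0$ with $v(h_0)\le c_0\rho/2$. This history occurs with positive probability.

After $h_0$, stop the process $v$ when it first exceeds $c_0\rho$. Before that time $\|x_t\|_1\le\rho$, so the stopped process is a non-negative supermartingale by Eq. (16). By the maximal inequality, it is never stopped with conditional probability at least $1/2$. On that event, Eqs. (15) and (16) show that the distance of the average of $B$ from $S$ almost surely has lower limit at least $\eta/2$. This is a contradiction.

*(iii) implies (ii).* Let $M\ge1$ bound $\|g\|$ and all $|m^i|$. By (A), Proposition 1 applies to $g$ and $Z:=S\times[0,\infty)$.

Divide time into blocks, where block $n$ has $n$ rounds. Put $\varepsilon_n:=w/(2n^2)$ and $\lambda_n:=n^{-1/6}$. In the finitely many blocks where $\varepsilon_n>1$ or $\lambda_n>\min\{x_{\max},1/(2M)\}$, player 1 produces nothing. At the start of every other block, it opens $d$ accounts $z^i=\varepsilon_n/d$ and a fund $f=0$. It then plays two kinds of rounds.

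- *Small round*, if $f<M$. It produces $x^i=\lambda_nz^i$. After the round, account $i$ holds $z^i(1+\lambda_nm^i)$. The excess $e^i\ge0$ of this amount over $1$ is moved to the fund.
- *Large round*, if $f\ge M$. It draws $x$ from the distribution given by Proposition 1, applied only to the large rounds of the current block. The payoff is added to the fund.

We always have $0<z^i\le1$ and $f\ge0$. The cumulative payoff within the block is $f+\sum_iz^i-\varepsilon_n\ge-\varepsilon_n$. Since $\sum_n\varepsilon_n<w$, the strategy is solvent.

Consider first the large rounds. Within a block, the sums of $g(x_t,y_t)-g(\mu_t,y_t)$ over these rounds form a martingale with bounded increments. By Azuma's inequality, the probability that its norm ever exceeds $n^{2/3}$ is $O(ne^{-\theta n^{1/3}})$ for a constant $\theta>0$. By the Borel–Cantelli lemma, almost surely this happens in only finitely many blocks. We fix such a path and consider the later blocks.

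For every $k$, the sum of $g(x_t,y_t)$ over the first $k$ large rounds of block $n$ is then within
$$
R_n:=2M\sqrt n+n^{2/3}
$$
of the set $kZ$. In particular, the cumulative payoff of the large rounds is never below $-R_n$.

Consider next the small rounds. The first round of the block is small. At the start of the last small round we have $f<M$, and that round transfers at most $d$ to the fund. The total transfer $E_n$ in the block therefore satisfies
$$
E_n\le M+R_n+d=O(n^{2/3}).
$$
If $\tilde z^i$ is the balance after a small round, then $z^i(1+\lambda_nm^i)=\tilde z^i(1+e^i)$. Taking logarithms and summing, we obtain
$$
\sum_{\text{small}}\log\big(1+\lambda_nm^i(x_t,y_t)\big)\le\log\frac d{\varepsilon_n}+E_n .
$$
Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$
\sum_{\text{small}}m^i(x_t,y_t)\le\lambda_nM^2n+\frac{\log(d/\varepsilon_n)+E_n}{\lambda_n}=O(n^{5/6}). \tag{17}
$$

Let $\sigma_n$ be the fraction of small rounds in block $n$, and let $\nu_n$ be the empirical distribution of $y_t$ in these rounds. We claim that
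$$
\sigma_n\operatorname{dist}(B(0,\nu_n),S)\to0. \tag{18}
$$
Otherwise, there is a subsequence along which both factors are bounded away from zero and $\nu_n$ converges weakly to some $\nu$. Productions in small rounds tend to zero uniformly. Eq. (17) and the uniform continuity of $m$ thus give $m^i(0,\nu)\le0$ for all $i$. By (B), $B(0,\nu)\in S$, which is a contradiction.

The distance to $S$ is convex, and $B$ is uniformly continuous. The distance of the average of $B$ over block $n$ from $S$ is therefore at most
$$
\frac{R_n}n+\sigma_n\operatorname{dist}(B(0,\nu_n),S)+o(1),
$$
which tends to zero by Eq. (18). At time $T$, the unfinished block has $O(\sqrt T)$ rounds. By convexity again, the average over all rounds converges to $S$. ∎

### 7.7 Proofs of Corollaries 2 and 3

*Corollary 2.* Apply (B) to $B=\alpha_0+\sum_k\alpha_ks_k$ and $S=\{0\}$. Let one opponent $k$ produce $Q^{\mathrm W}$, and let the others produce nothing. Then $m(0,y)=0$ and all payoffs vanish, so $\alpha_0=0$. If that opponent produces $x_{\max}$ instead, then $m(0,y)=-c$ and $B(0,y)=-\alpha_kcx_{\max}$, so $\alpha_k=0$. Only $\alpha_1$ can be non-zero. That relation is enforced by never producing. ∎

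*Corollary 3.* Let $y$ be the total production of the opponents, together with the demand state if there is one. Put $m:=P-c$. Flooding all markets gives Eq. (9).

For a given $\nu$, Brouwer's theorem gives a fixed point $x_\nu$ of the map which sends $x$ to the projection of $x+m(x,\nu)$ on $X$. We cannot have $x_\nu^i=x_{\max}$, because then $m^i=-c^i$. Hence
$$
m^i(x_\nu,\nu)\le0\ \text{ for all }i,\qquad s(x_\nu,\nu)=0. \tag{19}
$$
For (i), take $B=m$ and $S=(-\infty,0]^d$. Eq. (19) gives (A), and (B) is immediate.

For (ii), take $B=y\cdot m$ and $S=(-\infty,0]$. Suppose that Eq. (10) holds. By saturation, $Q\cdot(P(Q)-c)\le\hat Q\cdot(P(\hat Q)-c)$, so Eq. (10) extends to all $Q\ge0$. Therefore
$$
B(x,\nu)+s(x,\nu)\le q\cdot m(x,\nu)\qquad\text{for all }x\text{ and }\nu .
$$
Taking $x=x_\nu$ gives (A), and taking $x=0$ gives (B).

Conversely, suppose that (B) holds. The convex set of all pairs $(m(0,\nu),B(0,\nu))$ is then disjoint from $(-\infty,0]^d\times(0,\infty)$. By separation, there are $q\in\mathbb R^d_+$ and $q_0\ge0$, not both zero, such that
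$$
q_0B(0,\nu)\le q\cdot m(0,\nu)\qquad\text{for all }\nu .
$$
Evaluation at $y^\circ$ excludes $q_0=0$. Normalizing $q_0=1$ and taking point masses for $\nu$, we obtain Eq. (10). ∎
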